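# How far t-SNE can put an outlier, exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergam, Snoeck and Verma proved that every stationary t-SNE output on $n$ points has outlier number at most $3.266+o_n(1)$. We show that (1) the optimal constant in their theorem is an explicit algebraic number $\alpha_*=1.693\ldots$, and (2) in each fixed output dimension, the optimal constant is given exactly by a variational formula. In the plane it lies between $1.385$ and $1.5$. The matching examples are Euclidean inputs whose perplexity stays fixed as $n$ grows.

## 1 Introduction

A reader of a t-SNE plot (van der Maaten & Hinton, 2008) may expect a point that is far from the rest of the data to be drawn far from the rest of the plot. Bergam, Snoeck and Verma (2026), henceforth BSV, proved that this expectation fails. They measure the gap between one point and the convex hull of the others, relative to the diameter of the others, and call it the *outlier number*. Their main theorem on outliers bounds this number by $3.266+o_n(1)$ at every stationary point of the t-SNE loss, whatever the input, perplexity or output dimension.

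That theorem leaves open how large an outlier t-SNE actually can draw. An answer needs a lossless estimate of the forces on the outlier. It also needs an input for which *all* $n$ points of an extremal picture are in equilibrium. This is delicate, because the input affinities must come from one Euclidean distance matrix and satisfy $n$ entropy constraints. We supply both ingredients and obtain three results.

(i) **The optimal constant.** We replace $3.266+o_n(1)$ by $\alpha_*+O(1/n)$, where $\alpha_*=1.693\ldots$, and prove that no smaller constant is valid. See Theorems 3 and 5.

(ii) **The optimal constant in each dimension.** For outputs in $\mathbb R^d$, the best constant is the value $\alpha_d$ of a geometric extremal problem that involves neither the input nor the perplexity. See Theorem 5.

(iii) **Planar plots.** We prove $1.385\le\alpha_2\le1.5$. We also prove that the outlier number of a planar output tends to zero whenever its diameter and its number of points both tend to infinity. See Theorems 6 and 7.

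To our knowledge, the bound of BSV was the best one known for arbitrary inputs.

## 2 Related Work

### 2.1 Guarantees and the Loss Landscape

Linderman & Steinerberger (2019) and Arora et al. (2018) analyzed how t-SNE recovers well-separated clusters. Cai & Ma (2022) related its early exaggeration phase to spectral methods. Large-data limits were studied by Auffinger & Fletcher (2023), Murray & Pickarski (2024) and Calder et al. (2026).

Haridas & Murray (2026) start from symmetric inputs and construct families of critical points. Our construction goes in the other direction: it starts from a picture and finds an input for which that picture is critical.

### 2.2 Failure Modes

The suppression of outliers was observed empirically by Schubert & Gertz (2017) and Amid & Warmuth (2018). Li & Mossel (2026) showed that global minimizers collapse into a small ball when the input affinities are nearly uniform. Part of their proof examines the gradient at the farthest point.

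The closest work is BSV, from which we take two ideas. The first is to project the gradient at the outlier onto a separating direction, and to use the fact that the outlier's input affinities sum to at least $1/(2n)$. The second is that adding a constant to all squared input distances leaves the affinities unchanged (see also Lee & Verleysen, 2011).

Our construction also uses two classical devices. One is the existence argument for paired-comparison ratings (Zermelo, 1929; Ford, 1957). The other is the resolution of a load by a stress, familiar from the statics of bar frameworks.

## 3 Preliminaries

Inputs $X=(x_0,\dots,x_{n-1})$ lie in $\mathbb R^{n-1}$, and outputs $Y=(y_0,\dots,y_{n-1})$ lie in $\mathbb R^d$. As in BSV, points may be repeated. Logarithms are natural, and $H$ denotes entropy. For $i\ne j$, the input affinities are
$$P_{j|i}=\frac{\exp(-\|x_i-x_j\|^2/2\sigma_i^2)}{\sum_{k\ne i}\exp(-\|x_i-x_k\|^2/2\sigma_i^2)},\qquad P_{ij}=\frac{P_{j|i}+P_{i|j}}{2n}.$$
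Given a perplexity $\rho\in[1,n-1]$, the bandwidth $\sigma_i$ is chosen to bring $H(P_{\cdot|i})$ as close as possible to $\log\rho$, with limiting values allowed. The output affinities are
$$w_{ij}=\frac1{1+\|y_i-y_j\|^2},\qquad \mathcal Z=\sum_{i\ne j}w_{ij},\qquad Q_{ij}=\frac{w_{ij}}{\mathcal Z}.$$
The loss is $\mathrm{KL}(P\|Q)$. Its gradient in $Y$ vanishes exactly when
$$\sum_{j\ne i}(P_{ij}-Q_{ij})\,w_{ij}\,(y_i-y_j)=0\qquad\text{for all } i.\tag{1}$$

**Definition 1.** Let $\mathsf{Im}_{\rho,n,d}$ be the set of $n$-point outputs in $\mathbb R^d$ that satisfy (1) for some input at perplexity $\rho$.

**Definition 2** (BSV, with the margin width written as a distance). Let $Y_{-i}$ be $Y$ with its $i$-th point removed. The **outlier number** of $Y$ is
$$\alpha(Y)=\max_i\frac{\operatorname{dist}(y_i,\operatorname{conv}Y_{-i})}{\max\{1,\operatorname{diam}Y_{-i}\}}.$$

All proofs appear in the appendices.

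## 4 The Optimal Outlier Bound

### 4.1 Arbitrary Output Dimension

Define
$$\Psi(\gamma)=\frac{4\gamma\,(u+1/u)}{(\gamma^2+3/2)^2},\qquad\text{where } u=\gamma+\tfrac1{\sqrt2}.$$
This function is strictly decreasing on $[1.69,\infty)$ by Lemma 9, and $\Psi(1.693)>1>\Psi(1.694)$. Let $\alpha_*\in(1.693,1.694)$ be the solution of $\Psi(\alpha_*)=1$. Write
$$\theta_n=\frac{(n-1)(n-2)}{n^2}.$$

**Theorem 3.** *For all $n\ge3$, $d\ge1$, $\rho\in[1,n-1]$ and $Y\in\mathsf{Im}_{\rho,n,d}$,*
$$\alpha(Y)^2+\tfrac32\le\left(\alpha_*^2+\tfrac32\right)\theta_n^{-5/4}.$$
*In particular $\alpha(Y)\le\alpha_*+O(1/n)$, and $\alpha(Y)<1.7$ whenever $n\ge1000$.*

The constant comes from a specific picture. The ordinary points occupy the vertices of a high-dimensional regular simplex with unit sides. The outlier faces the center of one facet, and almost all of its attraction goes to the vertex hidden behind that facet. The next theorem shows that t-SNE can produce such pictures.

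### 4.2 Fixed Output Dimension

Put the outlier at the origin, and write $A(z)=1+\|z\|^2$.

**Definition 4.** A **bulk** is a finite list $K$ of points in $\mathbb R^d$ with $\operatorname{diam}K\le1$ and $\gamma(K):=\operatorname{dist}(0,\operatorname{conv}K)>0$. For $z,z'$ drawn independently and uniformly from the list, set
$$Z(K)=\mathbb E\frac1{1+\|z-z'\|^2},\qquad R(K)=\frac1{Z(K)}\,\mathbb E\frac{z}{A(z)^2}.$$
Call $\xi\in\mathbb R^d$ **admissible** if $\xi\cdot z\ge A(z)$ for all $z\in K$. Define
$$\Lambda(K)=2\min_{\xi\text{ admissible}}\xi\cdot R(K),\qquad \alpha_d=\sup\{\gamma(K):K\text{ is a bulk in }\mathbb R^d,\ \Lambda(K)>1\}.$$

The vector $R(K)$ measures the repulsion felt by the outlier. By linear programming duality, $\Lambda(K)/(2n)$ is asymptotically the largest total input affinity that this repulsion can balance. The outlier always has total affinity at least $1/(2n)$, so the threshold is $\Lambda=1$. This turns out to be the only obstruction.

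**Theorem 5.** *Let $d\ge1$.*

*(a) Every $Y\in\mathsf{Im}_{\rho,n,d}$ satisfies $\alpha(Y)\le\alpha_d+O(1/n)$, with an absolute implied constant.*

*(b) For every $\epsilon>0$ there is a $\rho_0$ such that, for each $\rho\ge\rho_0$ and infinitely many $n$, some $Y\in\mathsf{Im}_{\rho,n,d}$ has $\alpha(Y)\ge\alpha_d-\epsilon$. The input can be chosen so that every bandwidth is positive and finite and every point has perplexity exactly $\rho$.*

*(c) The sequence $\alpha_d$ is nondecreasing and converges to $\alpha_*$.*

Together with Theorem 3, this gives
$$\limsup_{n\to\infty}\ \sup_{\rho}\ \sup_{Y\in\mathsf{Im}_{\rho,n,d}}\alpha(Y)=\alpha_d,\qquad\limsup_{n\to\infty}\ \sup_{\rho,\,d}\ \sup_{Y\in\mathsf{Im}_{\rho,n,d}}\alpha(Y)=\alpha_*.$$

## 5 Outliers in Planar Plots

Most t-SNE plots are two-dimensional. There is no room for a large simplex in the plane, and the constant is strictly smaller.

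**Theorem 6.** *We have $1.385\le\alpha_2\le1.5$. In particular, every $Y\in\mathsf{Im}_{\rho,n,2}$ satisfies $\alpha(Y)\le1.5+O(1/n)$.*

The examples behind Theorem 5 have bounded diameter, whereas plots of large datasets tend to spread out. In the plane, spreading out suppresses outliers further.

**Theorem 7.** *There is an absolute constant $C$ such that every $Y\in\mathsf{Im}_{\rho,n,2}$ with $n\ge3$ and $\operatorname{diam}Y\ge2$ satisfies*
$$\alpha(Y)\le C\,\big(\log\min\{n,\operatorname{diam}Y\}\big)^{-1/4}.$$

The reason is that, in the plane, each dyadic distance scale makes a contribution to $\mathcal Z$. A large $\mathcal Z$ weakens the repulsion on the outlier and leaves the attraction unchanged.

## 6 Discussion

Theorems 3 and 5 determine the best constant in the outlier theorem of BSV. Three questions remain.

- We have a variational formula and numerical bounds for $\alpha_2$, but no closed form.
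- The threshold $\rho_0$ in Theorem 5 depends on $\epsilon$ and $d$. At a particular perplexity such as $30$, the best constant could be smaller.
- Like BSV, we work with stationary points. We do not claim that our extremal outputs are local minima.

On the last question, the constant cannot drop below $1$ even for global minima. Take $\rho\le n-2$, and let the input be a regular simplex on $n-1$ points together with a distant point equidistant from them. Put the simplex at a single location and the remaining point at distance $\sqrt{n/(n-2)}$ from it. Then $Q=P$.

## A Appendix: The Optimal Outlier Bound

Throughout, $m=n-1$. When bounding $\alpha(Y)$ from above, we relabel and translate so that the maximum in Definition 2 is attained at $y_0=0$, and we write $\beta=\operatorname{diam}Y_{-0}$. Equation (1) at $i=0$ and the identity $\sum_jP_{j|0}=1$ give
$$\sum_{j=1}^mP_{0j}\frac{y_j}{A(y_j)}=\frac1{\mathcal Z}\sum_{j=1}^m\frac{y_j}{A(y_j)^2},\qquad\sum_{j=1}^mP_{0j}\ge\frac1{2n}.\tag{2}$$

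### A.1 Reduction to Unit Diameter

Let
$$\kappa(\gamma)=\frac2{1+\gamma^2}-\frac1{1+(1+\gamma)^2}.$$
This function decreases on $[1,\infty)$, because $x/(1+x^2)^2$ does. Direct evaluation gives
$$\kappa(1.25)<0.616,\qquad\kappa(1.385)<0.536,\qquad\kappa(1.5)<0.478.\tag{3}$$

For a bulk $K=(z_1,\dots,z_m)$, let $Z'$ be the average of $(1+\|z_i-z_j\|^2)^{-1}$ over pairs $i\ne j$. Then $Z'\ge1/2$ and $mZ=(m-1)Z'+1$. Hence
$$Z/Z'\le n/m,\qquad Z'\ge Z-1/m.\tag{4}$$

**Lemma 8.** *Let $n\ge3$ and $Y\in\mathsf{Im}_{\rho,n,d}$ with $y_0=0$. Suppose that $\tau\ge1$ and that $K=Y_{-0}/\tau$ is a bulk. Put $s=1-\tau^{-2}$. If $\eta:=Z'-\kappa(\gamma(K))\ge0$, then*
$$\theta_n\le\Lambda(K)\,(1-s\eta/2)^2.$$

*Proof.* Write $z_j=y_j/\tau$, $A_j=A(z_j)$ and $\gamma=\gamma(K)$. Each $A_j$ lies between $A_-=1+\gamma^2$ and $A_+=1+(1+\gamma)^2$. Since $A(y_j)=\tau^2(A_j-s)$, equation (2) becomes
$$\sum_jP_{0j}\frac{z_j}{A_j-s}=\frac1{\tau^2\mathcal Z}\sum_j\frac{z_j}{(A_j-s)^2}.$$
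Take the inner product with an admissible $\xi$ attaining $\Lambda(K)$. Because $\xi\cdot z_j\ge A_j>0$, we get
$$\frac1{2n(1-s/A_+)}\le\frac{mZ\,\Lambda(K)/2}{\tau^2\mathcal Z\,(1-s/A_-)^2}.$$
Jensen's inequality for the convex function $w\mapsto w/(1-sw)$ gives
$$\tau^2\mathcal Z\ge\sum_{\substack{i,j\ge1\\ i\ne j}}\frac1{1+\|z_i-z_j\|^2-s}\ge m(m-1)\frac{Z'}{1-sZ'}.$$
Combining these two bounds with (4),
$$\theta_n\le\Lambda(K)\,\frac{(1-s/A_+)(1-sZ')}{(1-s/A_-)^2}.$$
By definition, $Z'+1/A_+=2/A_-+\eta$. The two positive factors in the numerator therefore have arithmetic mean $1-s/A_--s\eta/2$, which is at most $(1-s/A_-)(1-s\eta/2)$. The AM–GM inequality finishes the proof. ∎

### A.2 The Dimension-Free Inequality

For $r\ge1.69$ and $0\le S\le1/2$, define
$$G(r,S)=\frac{2(1+2S)\,r\,(u+1/u)}{(1+r^2+S)^2},\qquad u=r+\sqrt{1-S}.$$
Thus $\Psi(r)=G(r,1/2)$.

**Lemma 9.** *Let $r\ge\gamma\ge1.69$, $S\in[0,1/2]$ and $\delta=1/2-S$. Then*
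$$G(r,S)\le G(\gamma,S)\left(\frac{1+\gamma^2+S}{1+r^2+S}\right)^{4/5},\qquad G(\gamma,S)\le\Psi(\gamma)\,e^{-0.24\delta-\delta^2/2}.$$

*Proof.* We have $u\ge r+0.7>2$, and
$$\chi(u):=\frac{d}{du}\log(u+1/u)=\frac{u^2-1}{u(u^2+1)}\le\frac1{u+2/u}\le\frac13.$$
Moreover, $r(u+2/u)\ge r^2+0.7r+2r/(r+0.7)\ge r^2+5/2$. Put $\bar A=1+r^2+S$, so that $3.85\le\bar A\le r^2+3/2$. Then
$$\bar A\,\frac{\partial\log G}{\partial(r^2)}=-2+\frac{\bar A}{2r^2}+\frac{\bar A\chi(u)}{2r}\le-1+\frac3{4r^2}-\frac1{2r^2+5}\le-1+\frac1{2r^2}\le-\frac45.$$
The last two steps use $r^2\ge5/2$. Integrating in $r^2$ gives the first claim. For the second,
$$\frac{\partial\log G}{\partial S}=\frac1{1-\delta}-\frac2{\bar A}-\frac{\chi(u)}{2\sqrt{1-S}}\ge1+\delta-0.52-0.24=0.24+\delta.$$
Integrate from $S$ to $1/2$. ∎

**Lemma 10.** *In any dimension, a bulk with $\gamma=\gamma(K)\ge1.69$ satisfies $\Lambda(K)\le\Psi(\gamma)$.*

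*Proof.* Let $a=\mathbb E[A^{-2}]$, and reweight the points by setting $\tilde{\mathbb E}f=\mathbb E[fA^{-2}]/a$. All variances in this proof are taken under $\tilde{\mathbb E}$. Put
$$c=\tilde{\mathbb E}z,\qquad r=\|c\|\ge\gamma,\qquad S=\tilde{\mathbb E}\|z-c\|^2=\tfrac12\tilde{\mathbb E}\|z-z'\|^2\le\tfrac12.$$
Also put $t=\sqrt{1-S}$, $u=r+t$, $\delta=1/2-S$ and $\bar A=\tilde{\mathbb E}A=1+r^2+S$.

*Step 1: an admissible vector.* Each fixed $z\in K$ satisfies $\|z-c\|^2+S=\tilde{\mathbb E}_{z'}\|z-z'\|^2\le1$. Hence $\|z-c\|\le t$.

Let $\xi=(u+1/u)c/r$ and $p=(z-c)\cdot c/r$, so that $p\le t$. Then
$$\xi\cdot z-A(z)\ge(u+1/u)(r+p)-(1+r^2+2rp+t^2).$$
The right side is affine in $p$, vanishes at $p=t$, and has slope $t+1/u-r<0$. It is therefore nonnegative, and $\xi$ is admissible. This gives $\Lambda(K)\le2r(u+1/u)\,a/Z$.

*Step 2: the normalization.* By Cauchy–Schwarz,
$$(a\bar A)^4=\left(\mathbb E\frac1{A(z)A(z')}\right)^2\le Z\cdot\mathbb E\frac{1+\|z-z'\|^2}{A(z)^2A(z')^2}=Za^2(1+2S).$$
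Since $1/a=\tilde{\mathbb E}A^2=\bar A^2+\operatorname{Var}A$, it follows that
$$\Lambda(K)\le G(r,S)\left(1+\frac{\operatorname{Var}A}{\bar A^2}\right).\tag{5}$$

*Step 3: the variance.* Let $\gamma e$, with $\|e\|=1$, be the point of $\operatorname{conv}K$ nearest the origin. Write
$$v=z-\gamma e,\qquad h=v\cdot e\ge0,\qquad q=\|v\|^2\le1,$$
and denote their $\tilde{\mathbb E}$-means by bars. Then $A=1+\gamma^2+2\gamma h+q$ and
$$\Delta:=r^2-\gamma^2=2\gamma\bar h+\|\bar v\|^2.$$
We have $h-\bar h\le t$ and $q-\bar q\le1-S=t^2$. Therefore
$$\operatorname{Var}A=4\gamma\,\tilde{\mathbb E}\big[h\,(\gamma(h-\bar h)+q-\bar q)\big]+\operatorname{Var}q\le4\gamma\bar h\,t(\gamma+t)+\operatorname{Var}q.$$

Up to an additive constant, $q=\|z-c\|^2+2\bar v\cdot z$. The first summand lies in $[0,1-S]$ and has mean $S$, so its variance is at most $S(1-2S)\le\delta$. The second ranges over an interval of length at most $2\|\bar v\|$, so its variance is at most $\|\bar v\|^2$. Thus $\operatorname{Var}q\le2\delta+2\|\bar v\|^2$. Since $t(\gamma+t)\ge1$,
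$$\operatorname{Var}A\le2t(\gamma+t)\Delta+2\delta.\tag{6}$$

*Step 4: combining the estimates.* Let $A_0=1+\gamma^2+S=\gamma^2+3/2-\delta$. Using $t\le(1+\delta)/\sqrt2$,
$$2t(\gamma+t)\le\sqrt2\gamma(1+\delta)+1+2\delta\le(0.8+1.4\delta)A_0.\tag{7}$$
The middle expression is affine in $\delta$ and the right one is concave, so it suffices to check the second inequality at $\delta=0$ and $\delta=1/2$. There it reads
$$\sqrt2\gamma+1\le0.8\gamma^2+1.2\qquad\text{and}\qquad1.5\sqrt2\gamma+2\le1.5(\gamma^2+1).$$
Both hold for $\gamma\ge1.69$.

Set $x=\Delta/\bar A\in[0,1)$. Then $A_0/\bar A=1-x$ and $\Delta/\bar A^2=x(1-x)/A_0$. Also $2/\bar A^2\le0.14$. Lemma 9 and (5)–(7) now give
$$\begin{aligned}\log\frac{\Lambda(K)}{\Psi(\gamma)}&\le-0.8x-0.24\delta-\tfrac12\delta^2+(0.8+1.4\delta)x(1-x)+0.14\delta\\&\le(1.4\delta x-0.8x^2)-0.1\delta-\tfrac12\delta^2\\&\le0.1125\,\delta^2-0.1\,\delta\le0.\qquad∎\end{aligned}$$

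**Proof of Theorem 3.** We may assume $\alpha:=\alpha(Y)>\alpha_*$. Take $\tau=\max\{1,\beta\}$ in Lemma 8. Then $\gamma(K)=\alpha$, and $\eta\ge0$ by (3) and $Z'\ge1/2$. Lemmas 8, 10 and 9 give, in turn,
$$\theta_n\le\Lambda(K)\le\Psi(\alpha)\le\left(\frac{\alpha_*^2+3/2}{\alpha^2+3/2}\right)^{4/5}.$$
This is the stated inequality. For $n\ge1000$ we have $\theta_n^{-5/4}<1.004$, so $\alpha^2<4.37\cdot1.004-1.5<1.7^2$. ∎

### A.3 The Upper Bound in a Fixed Dimension

Set $\gamma_1=1.25$, $\gamma_d=1.385$ for $2\le d\le4$, and $\gamma_d=1.5$ for $d\ge5$.

**Lemma 11.** *The sequence $\alpha_d$ is nondecreasing, satisfies $\gamma_d\le\alpha_d\le\alpha_*$, and converges to $\alpha_*$.*

*Proof.* Including $\mathbb R^d$ in $\mathbb R^{d+1}$ changes neither $\gamma(K)$ nor $\Lambda(K)$, so $\alpha_d$ is nondecreasing. Lemma 10 gives $\alpha_d\le\alpha_*$.

For lower bounds, suppose that $R(K)$ is a positive multiple of a unit vector $e$, and that $K$ contains a point $ue$ with $u>0$. Every admissible $\xi$ then has $\xi\cdot e\ge u+1/u$, so
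$$\Lambda(K)\ge2(u+1/u)\,R(K)\cdot e.\tag{8}$$

Take a regular $d$-simplex with unit sides. Center one facet at $\gamma e$, orthogonal to $e$, and put the remaining vertex at $ue$, where $u=\gamma+\sqrt{(d+1)/(2d)}$. List that vertex once and each of the other $d$ vertices $M$ times. This bulk has $\gamma(K)=\gamma$. The facet has squared circumradius $(d-1)/(2d)$, and $Z\to(d+1)/(2d)$ as $M\to\infty$. So for $\gamma\ge1$ the right side of (8) tends to
$$\frac{4d}{d+1}\cdot\frac{\gamma\,(u+1/u)}{\left(\gamma^2+\frac32-\frac1{2d}\right)^2}\ \ge\ \frac d{d+1}\Psi(\gamma).\tag{9}$$
If $1.69\le\gamma<\alpha_*$, this exceeds $1$ for all large $d$. Hence $\alpha_d\to\alpha_*$.

At $(d,\gamma)=(1,1.25)$ the left side of (9) exceeds $6.73/6.57$. At $(d,\gamma)=(5,1.5)$ it exceeds $13.55/13.33$. Thus $\alpha_1\ge1.25$ and $\alpha_5\ge1.5$.

In the plane, list each of the points $(1.385,\pm\sqrt{0.19})$ six times and the point $(2.285,0)$ once. The squared side lengths are $0.76$, $1$ and $1$. With $e=(1,0)$ and $u=2.285$,
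$$Z=\frac{85+72/1.76}{169}<0.74503,\qquad\mathbb E\frac{z\cdot e}{A^2}=\frac1{13}\left(\frac{12\cdot1.385}{3.108225^2}+\frac{2.285}{6.221225^2}\right)>0.13687,$$
and $u+1/u>2.7226$. By (8), $\Lambda>0.7452/0.74503>1$. Thus $\alpha_2\ge1.385$. ∎

**Lemma 12.** *Let $\gamma\ge\gamma_d$. Suppose that every bulk in $\mathbb R^d$ with $\gamma(K)=\gamma$ has $\Lambda(K)\le1$. Then for $n>1000$, every $Y\in\mathsf{Im}_{\rho,n,d}$ satisfies $\alpha(Y)\le\gamma\,(1-400/n)^{-1/2}$.*

*Proof.* Assume $\alpha:=\alpha(Y)>\gamma$, and take $\tau=\alpha\max\{1,\beta\}/\gamma$. Then $K=Y_{-0}/\tau$ is a bulk with $\gamma(K)=\gamma$, and $s=1-\tau^{-2}\ge1-\gamma^2/\alpha^2$.

We use the isodiametric variance bound (Lim & McCann, 2022), which is a form of Jung's theorem. It states that a random vector in $\mathbb R^d$ whose support has diameter at most $1$ satisfies $\mathbb E\|z-\mathbb Ez\|^2\le d/(2d+2)$. With Jensen's inequality, this gives $Z\ge(d+1)/(2d+1)$.

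By (3), $Z-\kappa(\gamma)\ge0.019$ in each of the cases $d=1$, $2\le d\le4$ and $d\ge5$. So $\eta\ge0.018$ by (4). Lemma 8 yields
$$1-3/n\le\theta_n\le1-0.009s.$$
Thus $1-\gamma^2/\alpha^2\le s\le400/n$. ∎

### A.4 Construction of Extremal Inputs

We first give a sufficient condition for a matrix to be the matrix of conditional affinities of an input.

**Lemma 13.** *Let $C$ be an $n\times n$ row-stochastic matrix with zero diagonal and positive off-diagonal entries. Suppose that every row has entropy $\log\rho$, where $\rho<n-1$. Suppose also that $C_{ij}/g_i=C_{ji}/g_j$ for some positive numbers $g_i$. Then some input in $\mathbb R^{n-1}$ has, at perplexity $\rho$, bandwidths $\sigma_i^2=1/2$ and affinities $P_{j|i}=C_{ij}$.*

*Proof.* Set $D_{ii}=0$, and $D_{ij}=t-\log(C_{ij}/g_i)$ for $i\ne j$. This matrix is symmetric. On vectors orthogonal to $\mathbf 1$, the constant $t$ contributes $-tI$ to its quadratic form, so that form is negative definite for large $t$. By the classical Schoenberg criterion, a symmetric matrix with zero diagonal and this property is the squared distance matrix of $n$ points in $\mathbb R^{n-1}$.

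With $\sigma_i^2=1/2$, these points have $P_{j|i}=C_{ij}$, and each row has the required entropy. No row is uniform, since $\rho<n-1$. The entropy of each row is therefore strictly increasing in $\sigma_i$, so this is the bandwidth that t-SNE selects. ∎

The next lemma is an instance of the Zermelo–Ford argument. The unit diameter is what makes it apply.

**Lemma 14.** *Let $K=(z_1,\dots,z_k)$ be a bulk with $k\ge2$, and let $w_{ab}=(1+\|z_a-z_b\|^2)^{-1}$. There are $g_1,\dots,g_k>0$ such that the matrix*
$$\mu_{ab}=\frac{2w_{ab}}{kZ}\cdot\frac{g_a}{g_a+g_b}\qquad(a,b\in[k])$$
*is row-stochastic.*

*Proof.* Let $\pi_{ab}=w_{ab}/(k^2Z)$, a probability distribution on $[k]^2$. If $I\subset[k]$ has density $f=|I|/k\in(0,1)$, then $1/2\le w_{ab}\le1$ gives
$$\pi(I\times I)\le\frac{f^2}{f^2+(1-f^2)/2}=\frac{2f^2}{1+f^2}<f.$$
Let $\epsilon_0>0$ be the least value of $f-\pi(I\times I)$ over such sets $I$. Consider
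$$\Phi(t)=\sum_{a,b}\pi_{ab}\log(e^{t_a}+e^{t_b})-\frac1k\sum_at_a.$$
This function is unchanged when a constant is added to all coordinates, so normalize $\min_at_a=0$. With $I_x=\{a:t_a\le x\}$,
$$\Phi(t)\ge\sum_{a,b}\pi_{ab}\max\{t_a,t_b\}-\frac1k\sum_at_a=\int_0^{\max_at_a}\Big(\frac{|I_x|}k-\pi(I_x\times I_x)\Big)dx\ge\epsilon_0\max_at_a.$$
Hence $\Phi$ attains its minimum. At a minimizer, the equations $\nabla\Phi=0$ are the claim, with $g_a=e^{t_a}$. ∎

**Lemma 15.** *Let $K$ be a bulk in $\mathbb R^d$ with $\Lambda(K)>1$, and let $\epsilon>0$. For every sufficiently large $\rho$ and infinitely many $n$, there is a $Y\in\mathsf{Im}_{\rho,n,d}$ with $\alpha(Y)\ge\gamma(K)-\epsilon$, whose input is as in Lemma 13.*

*Proof.* We place many copies of each point of $K$, and choose affinities among them that cancel their mutual repulsion. A small correction absorbs the force exerted by the outlier. Affinities between coincident points exert no force, so we use them to set the perplexity.

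*Step 1: balancing the outlier.* Write $K=(z_1,\dots,z_k)$ and $A_a=A(z_a)$. By linear programming duality,
$$\frac{\Lambda(K)}2=\max\Big\{\sum_ap_a:\ p\ge0,\ \sum_ap_a\frac{z_a}{A_a}=R(K)\Big\}.$$
The vector with entries $1/(kZA_a)$ is feasible and positive. Mixing a little of it into an optimizer gives a positive feasible $p$ whose sum exceeds $1/2$. Equivalently, there is a $u\in\mathbb R^k$ with
$$\sum_au_az_a=0,\qquad p_a=A_au_a+\frac1{kZA_a}>0,\qquad\sum_ap_a>\frac12.\tag{10}$$

We may assume that the origin lies in the affine hull of $K$. To arrange this, list each point twice and halve each $u_a$, which preserves (10). Then replace $(z_a,u_a)$ by $(t_az_a,u_a/t_a)$, with all $t_a$ close to $1$. Choose different factors for the two copies of $z_1$, and shrink all factors slightly so that the diameter stays at most $1$. The equality in (10) is preserved exactly. The inequalities persist by continuity, and $\gamma(K)$ changes by less than $\epsilon$.

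The origin now lies on the line through two points of $K$. So there is a $\lambda\in\mathbb R^k$ with
$$\sum_a\lambda_a=1,\qquad\sum_a\lambda_az_a=0.$$
Fix this $K$, $u$ and $\lambda$, and take $g$ and $\mu$ from Lemma 14. Implied constants below depend only on these fixed objects.

*Step 2: the output.* Given a large $\rho$, choose an even integer $N\in[\rho/(3k),\rho/(2k)]$. Let $L\ge4k+1$ be any integer, and put $n=kLN+1$. Then $\rho<n-1$. All estimates below are uniform in $L$.

Partition the indices $1,\dots,m$ into *cells* $c=(a,\ell)\in[k]\times[L]$, each of size $N$. The cells with a given $\ell$ form *block* $\ell$. Put $y_0=0$, and put $y_i=z_c:=z_a$ for $i\in c$. Then $\alpha(Y)\ge\gamma(K)$.

Since $\mathcal Z=m^2Z+O(m)$,
$$\zeta:=\frac{nLN}{\mathcal Z}=\frac1{kZ}+O(1/N).$$
For distinct $i\in(a,\ell)$ and $j\in(b,\ell')$, we have
$$nQ_{ij}=\frac{\zeta w_{ab}}{LN},\qquad nQ_{0i}=\frac{\zeta}{LNA_a}.$$

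*Step 3: affinities of the outlier.* For large $N$, the numbers $p'_a=A_au_a+\zeta/A_a$ are positive and have sum greater than $1/2$. So there is a $g_0>0$ for which
$$\nu_a=\frac{2p'_a\,g_0}{g_0+g_a}$$
is a probability vector. The number $\log(\rho/N)-H(\nu)$ lies in $[\log2,\log3k]$. It is therefore the entropy of some positive probability vector $\phi$ on $[L]$. For $i\in(a,\ell)$, set
$$C_{0i}=\frac{\phi_\ell\nu_a}N,\qquad C_{i0}=\frac{g_a}{g_0}C_{0i}.$$
Row $0$ of $C$ sums to $1$ and has entropy $\log\rho$. Also $C_{0i}+C_{i0}=2\phi_\ell p'_a/N=O(1/N)$.

Define the *load* on the cell $(a,\ell)$ by
$$f_{(a,\ell)}=\frac1{A_a}\Big(\phi_\ell p'_a-\frac\zeta{LA_a}\Big).$$
It satisfies
$$\sum_\ell f_{(a,\ell)}=u_a,\qquad\sum_\ell|f_{(a,\ell)}|=O(1).\tag{11}$$

*Step 4: absorbing the load.* We construct a symmetric matrix $\omega$, indexed by cells, such that
$$\sum_{c'}\omega_{cc'}(z_c-z_{c'})=f_cz_c\qquad\text{for all }c.\tag{12}$$
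Its entries will be $O(1)$, and will vanish unless the two block indices differ by at most one.

Let $F^\ell_a=\sum_{\ell'\le\ell}f_{(a,\ell')}$. For $\ell<L$, let $\psi^\ell$ be the vector on cells that equals $F^\ell$ on block $\ell$, equals $-F^\ell$ on block $\ell+1$, and vanishes elsewhere. Let $\psi^L$ equal $F^L=u$ on block $L$ and vanish elsewhere. Then $\sum_\ell\psi^\ell=f$, and $\sum_c\psi^\ell_cz_c=0$ for every $\ell$.

Let $\lambda^\ell$ be a copy of $\lambda$ supported on block $\ell$, and set
$$\omega^\ell_{cc'}=\psi^\ell_c\lambda^\ell_{c'}+\lambda^\ell_c\psi^\ell_{c'}-\Big(\sum_{c''}\psi^\ell_{c''}\Big)\lambda^\ell_c\lambda^\ell_{c'}.$$
Then $\sum_{c'}\omega^\ell_{cc'}=\psi^\ell_c$ and $\sum_{c'}\omega^\ell_{cc'}z_{c'}=0$. So $\omega=\sum_\ell\omega^\ell$ satisfies (12). Its support is as claimed. Each entry receives a contribution from at most one $\omega^\ell$, and is $O(1)$ by (11).

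*Step 5: affinities between cells.* Let $B^0_{\ell\ell'}=1/(4k+1)$ if $\ell$ and $\ell'$ are within cyclic distance $2k$ modulo $L$, and $B^0_{\ell\ell'}=0$ otherwise. Put
$$B_{\ell\ell'}=(1-1/L)B^0_{\ell\ell'}+1/L^2.$$
This matrix is symmetric, positive and stochastic. Its entries with $|\ell-\ell'|\le1$ are at least $1/(8k+2)$. The usual bounds on the entropy of a mixture give
$$\log(4k+1)\le H(B_{\ell\cdot})\le\log(4k+1)+\frac{\log L}L+\log2=O(1).\tag{13}$$

For distinct cells $c=(a,\ell)$ and $c'=(b,\ell')$, define
$$T_{cc'}=\zeta w_{ab}B_{\ell\ell'}-\frac{\omega_{cc'}}{Nw_{ab}},\qquad M_{cc'}=2T_{cc'}\frac{g_a}{g_a+g_b}.$$
Set $C_{ij}=M_{cc'}/N$ for $i\in c$ and $j\in c'$. The mass that remains in a row $i\in c$ is
$$M_{cc}:=1-C_{i0}-\sum_{c'\ne c}M_{cc'}.$$
We claim that
$$M_{cc'}=(1+O(1/N))\,\mu_{ab}B_{\ell\ell'}\qquad\text{for all }c,c'.\tag{14}$$
For $c\ne c'$, this holds because $B_{\ell\ell'}$ is bounded below on the support of $\omega$. The case $c=c'$ follows by subtraction, since $\mu$ and $B$ are stochastic and $\mu_{aa}B_{\ell\ell}$ is bounded below. In particular, for large $N$ all the $M_{cc'}$ are positive, and $M_{cc}\ge\epsilon_1$ for a constant $\epsilon_1>0$.

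*Step 6: affinities within cells.* For $i,j\in c$, put $C_{ij}=M_{cc}U^c_{ij}$. Here $U^c$ is a convex combination of the adjacency matrix of a perfect matching on $c$ and the matrix $(\mathbf 1\mathbf 1^\top-I)/(N-1)$, with positive weight on the latter. The matrix $U^c$ is symmetric and stochastic. Its rows have a common entropy $h_c$, which can be any number in $(0,\log(N-1)]$.

By (13) and (14), every row $i\in c$ of $C$ has entropy
$$H(\mu_{a\cdot})+H(B_{\ell\cdot})+\log N-M_{cc}(\log N-h_c)+O\Big(\frac{\log N}N\Big).$$
For large $N$, this exceeds $\log(3kN)\ge\log\rho$ when $h_c=\log(N-1)$. As $h_c\to0$, its limit is at most $(1-\epsilon_1)\log N+O(1)$, which is less than $\log\rho$. By continuity, we can choose each $U^c$ so that the entropy equals $\log\rho$.

The matrix $C$ now satisfies the hypotheses of Lemma 13, with weight $g_0$ at the index $0$ and weight $g_a$ on every cell $(a,\ell)$. Let $X$ be the input given by that lemma. Its affinities satisfy
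$$nP_{0i}=\frac{\phi_\ell p'_a}N,\qquad nP_{ij}=\frac{T_{cc'}}N\qquad\big(i\in c=(a,\ell),\ j\in c'\ne c\big).$$

*Step 7: stationarity.* For $i\in c$ we have $n(P_{0i}-Q_{0i})/A(y_i)=f_c/N$. At the index $0$, therefore, $n$ times the left side of (1) equals
$$-\sum_cf_cz_c=-\sum_au_az_a=0.$$
At an index $i\in c=(a,\ell)$, the points in the same cell contribute nothing, and $n$ times the left side of (1) equals
$$\frac{f_cz_c}N+\zeta\sum_bw_{ab}^2(z_a-z_b)\sum_{\ell'}\Big(B_{\ell\ell'}-\frac1L\Big)-\frac1N\sum_{c'}\omega_{cc'}(z_c-z_{c'}).$$
The middle term vanishes because $B$ is stochastic. The other two cancel by (12). So $Y$ is stationary for $X$.

The required lower bound on $N$ did not depend on $L$. Letting $L$ vary gives infinitely many $n$. ∎

**Proof of Theorem 5.** Part (c) is contained in Lemma 11. Part (b) follows from Lemma 15 and the definition of $\alpha_d$.

For (a), every $\gamma>\alpha_d$ satisfies the hypotheses of Lemma 12, by Lemma 11 and the definition of $\alpha_d$. Letting $\gamma\downarrow\alpha_d$ gives $\alpha(Y)\le\alpha_d(1-400/n)^{-1/2}$ for $n>1000$. Theorem 3 covers $3\le n\le1000$ after enlarging the implied constant. ∎

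## B Appendix: Outliers in Planar Plots

### B.1 The Planar Constant

**Lemma 16.** *Every bulk $K$ in $\mathbb R^2$ with $\gamma(K)=3/2$ has $\Lambda(K)\le1$.*

*Proof.* Let $\frac32e$ be the point of $\operatorname{conv}K$ nearest the origin. Put $v=z-\frac32e$, $h=v\cdot e$ and $q=\|v\|^2$. Then $h,q\in[0,1]$ and $A=3.25+3h+q$.

The vector $\xi=2.9e$ is admissible, because $\xi\cdot z-A=1.1-0.1h-q\ge0$. So it suffices to prove $\mathbb EF\le Z$, where
$$F(h,q)=\frac{5.8\,(1.5+h)}{A^2}=\frac{5.8}3\Big(\frac1A+\frac{1.25-q}{A^2}\Big).$$
All moments in this proof are taken under the uniform distribution on $K$.

*Step 1: a polynomial bound on $F$.* The second expression shows that $F$ is convex in $h$. The difference
$$F(0,q)-F(1,q)=\frac{8.7}{(3.25+q)^2}-\frac{14.5}{(6.25+q)^2}$$
decreases on $[0,1]$ and exceeds $0.2$ at $q=1$. Hence $F(h,q)\le F(0,q)-0.2h$. Next,
$$(0.825-0.5q+0.18q^2)(3.25+q)^2-8.7=0.0140625+0.08125q-0.52375q^2+0.67q^3+0.18q^4.$$
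This is nonnegative, since AM–GM gives $0.08125q+0.67q^3\ge0.46q^2$ and $0.0140625+0.18q^4\ge0.1q^2$. Thus
$$F\le0.825-0.5q+0.18q^2-0.2h.\tag{15}$$

*Step 2: an upper bound on $\mathbb EF$.* Put
$$\bar v=\mathbb Ev,\qquad b=\|\bar v\|^2,\qquad S=\mathbb E\|v-\bar v\|^2,\qquad W=\operatorname{Var}\|v-\bar v\|^2,\qquad V=\operatorname{Var}h.$$
Then $S\le1/2$ and $\mathbb Eq=S+b\le1$. Up to a constant, $q=\|v-\bar v\|^2+2\bar v\cdot v$, and the second summand has variance at most $b$, as in Lemma 10. Therefore
$$0.18\operatorname{Var}q\le0.18\,(\sqrt W+\sqrt b)^2\le W+0.22b.$$
The last step is Cauchy–Schwarz together with $0.18(1+1/0.22)<1$.

Since $h\in[0,1]$, we have $\mathbb Eh\ge V+(\mathbb Eh)^2\ge V+V^2$. Now take expectations in (15). The terms containing $b$ total at most $b\,(-0.5+0.18(2S+b)+0.22)$, which is nonpositive because $2S+b\le3/2$. So
$$\mathbb EF\le0.825-0.5S+0.18S^2+W-0.2(V+V^2).\tag{16}$$

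*Step 3: a lower bound on $Z$.* Let $\Sigma$ be the covariance matrix of $v$. Expanding about the mean gives
$$\mathbb E\|z-z'\|^2=2S,\qquad\mathbb E\|z-z'\|^4=4S^2+2W+4\operatorname{tr}\Sigma^2.$$
In an orthonormal basis of the plane that begins with $e$, the diagonal entries of $\Sigma$ are $V$ and $S-V$. Also $1/(1+x)\ge1-x+x^2/2$ on $[0,1]$. Hence
$$Z\ge1-2S+2S^2+W+2V^2+2(S-V)^2.\tag{17}$$

Subtract (16) from (17), and minimize over $V\in\mathbb R$:
$$Z-\mathbb EF\ge0.175-1.5S+3.82S^2+4.2V^2-(4S-0.2)V\ge\frac{2.9-23.6S+48.176S^2}{16.8}.$$
The last quadratic is positive, because $23.6^2=556.96<558<4\cdot2.9\cdot48.176$. ∎

**Proof of Theorem 6.** The lower bound is part of Lemma 11. Lemmas 12 and 16 give $\alpha(Y)\le1.5\,(1-400/n)^{-1/2}$ for every planar stationary output with $n>1000$. Theorem 5(b) then forces $\alpha_2\le1.5$. ∎

### B.2 Plots of Large Diameter

**Proof of Theorem 7.** By Theorem 3, $\alpha:=\alpha(Y)$ is at most an absolute constant $C_0$. Hence $\operatorname{diam}Y\le(C_0+1)\max\{1,\beta\}$. If $\beta<2$, the diameter of $Y$ is bounded and the claim holds for large enough $C$. So assume $\beta\ge2$ and $\alpha>0$.

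Let $\Gamma e$ be the point of $\operatorname{conv}Y_{-0}$ nearest the origin, where $\Gamma=\alpha\beta$ and $\|e\|=1$. For $j\ge1$ we have $y_j\cdot e\ge\Gamma$ and $A(y_j)\le(C_0+2)^2\beta^2$. We also have $y_j\cdot e/A(y_j)^2\le\Gamma^{-3}$. Taking the inner product of (2) with $e$ gives
$$\frac{\Gamma}{2n(C_0+2)^2\beta^2}\le\frac m{\mathcal Z\,\Gamma^3},\qquad\text{that is,}\qquad\alpha^4\le\frac{2(C_0+2)^2\,nm}{\beta^2\mathcal Z}.\tag{18}$$

It remains to bound $\mathcal Z$ from below. Enclose $Y_{-0}$ in a square of side $\beta$, and let
$$J=\big\lfloor\log_2\min\{\beta,\sqrt{m/2}\}\big\rfloor\ge0.$$
For $0\le j\le J$, partition the square dyadically into $4^j$ subsquares. Let $N_j$ count the ordered pairs of distinct indices whose points share a subsquare at level $j$. By Cauchy–Schwarz,
$$N_j\ge m^24^{-j}-m\ge\tfrac12m^24^{-j}.$$
If $j\le J$ is the last level at which a pair shares a subsquare, then that pair contributes to $\mathcal Z$ at least
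$$\frac1{1+2\beta^24^{-j}}\ge\frac{4^j}{3\beta^2}\ge\frac1{4\beta^2}\sum_{i=0}^j4^i.$$
Summing over pairs,
$$\mathcal Z\ge\frac1{4\beta^2}\sum_{j=0}^J4^jN_j\ge\frac{(J+1)m^2}{8\beta^2}.$$
With (18), this gives $\alpha^4=O(1/(J+1))$. Since $J+1$ is at least an absolute constant times $\log\min\{n,\operatorname{diam}Y\}$, the theorem follows. ∎
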